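\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\quant}{\mathsf{quant}}
\numberwithin{equation}{section}

\begin{document}

\title{Convergence Rates for Regularized Optimal Transport\\ via Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eckstein and Nutz on the convergence rate of divergence-regularized optimal transport with a twice differentiable cost. It uses only Taylor's formula and Jensen's inequality. Optimal quantizers and martingale couplings are not needed, because resampling the coordinates given a discrete label preserves the mean of every separable function. Labeling by the gradient of the cost then yields the sharp dimensional rate without any information on the structure of optimal transports.
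\end{abstract}

\section{Introduction}

This note concerns the gap between the regularized transport cost
\[
\OT_{f,\eps}:=\inf_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\pi+\eps D_f(\pi,\mu_1\otimes\dots\otimes\mu_N)
\]
and its unregularized counterpart $\OT$, for a cost $c$ with bounded second derivative. The main theorem of Eckstein and Nutz \cite[Theorem~3.8]{EN24} assumes that some optimal transport can be approximated by $n$ points with $W_2$-error $O(n^{-\alpha})$. For two marginals and $\beta=1/(2\alpha)$, its conclusions include
\begin{align*}
\OT_{f,\eps}-\OT&\le\beta\eps\log(1/\eps)+K\eps&&\text{for relative entropy,}\\
\OT_{f,\eps}-\OT&\le K\eps^{\frac1{(\rho-1)\beta+1}}&&\text{for the $L^\rho$ penalty, $1<\rho\le2$.}
\end{align*}
Their proof removes the first-order term in the expansion of $c$ by a martingale argument, which rests on the existence and stationarity of optimal quantizers.

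Our purpose is to prove the full theorem more simply (Theorem~\ref{th:main}). The point is that the marginal constraints already remove the first-order term. Let $Z$ be a sample of the optimal transport and let $A$ be \emph{any} discrete approximation of $Z$. Form $Y$ by redrawing the coordinates of $Z$ independently given $A$. The Taylor polynomial $c(A)+\nabla c(A)\cdot(x-A)$ and the squared distance $|x-A|^2$ that controls its error are both separable, that is, sums of functions of one coordinate $x_i$. Neither changes its mean when $Z$ is replaced by $Y$, and the cost estimate takes one line. The divergence is read off from the density of the redrawn coordinates.

To reach explicit rates, \cite{EN24} has a second stage that bounds $\alpha$. It uses cyclical monotonicity, Minty's coordinates \cite{Minty} and Kirszbraun's theorem and, beyond the quadratic cost, a nondegeneracy condition and a covering argument. Since our labels are arbitrary, we can skip that stage as well. We round the partial gradients of $c$ minus a quadratic, which have the right dimension from the outset. For two marginals on $\R^d$ with finite second moments, this gives the entropic bound $\frac d2\eps\log(1/\eps)+K\eps$ for every cost with bounded second derivative (Theorem~\ref{th:dim}).

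The couplings used here have a history. They are relatives of the block approximation of Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS}, the shadows of \cite{EN22,EN24}, and the factored couplings of \cite{Forrow}. The plan of balancing a quantization error against a divergence bound in terms of the number of points is that of \cite{EN24}. Jensen's inequality over the cells appears in \cite[Lemma~2.3]{EN24} and, for cellwise product couplings, in \cite[Section~2.5]{CGN}. Our contribution is the two cost estimates, \eqref{eq:cost} and Lemma~\ref{le:gradient}, which require no optimality of either the quantizer or the transport.

The closest predecessors of Theorem~\ref{th:dim} are the following. For compactly supported marginals with bounded densities, the entropic bound is due to Carlier, Pegon and Tamanini \cite[Proposition~3.4]{CPT} and, for $N>2$, to Nenna and Pegon \cite[Theorem~3.7]{NP}. Both use Kantorovich potentials and an integral version of Alexandrov's theorem. The quadratic cost with $(2+\delta)$-moments is \cite[Corollary~3.14]{EN24}. Peyr\'e, Poon and Tron \cite[Proposition~4.1]{PPT} showed that second moments suffice in the entropic bound for bilinear costs, and hence for the quadratic cost. Finer expansions, under regularity assumptions on the optimal transport, can be found in \cite{CGN,NPPT}.

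Section~\ref{se:prelim} fixes the setting and describes the resampling. Section~\ref{se:main} proves the rates. Section~\ref{se:sharp} discusses sharpness, including two misprints in the statement of \cite[Theorem~3.8]{EN24}. None of the cited results is used in the proofs.

\section{Preliminaries}\label{se:prelim}

\subsection{Setting and Notation}

Let $N\ge2$. For $i=1,\dots,N$, let $X_i\subset\R^{d_i}$ be closed and convex, and let $\mu_i$ be a probability on $X_i$ with finite second moment. We write $X=X_1\times\dots\times X_N$ and $P=\mu_1\otimes\dots\otimes\mu_N$, and $\Pi=\Pi(\mu_1,\dots,\mu_N)$ for the set of couplings. The Euclidean norm is $|\cdot|$.

Throughout, $c$ is $C^2$ on a neighborhood of $X$, and its Hessian has operator norm at most $B$ on $X$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|c(y)-c(x)-\nabla c(x)\cdot(y-x)|\le\tfrac B2|y-x|^2,\qquad x,y\in X.
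\end{equation}
As $c$ grows at most quadratically and $\nabla c$ at most linearly, the expectations involving them below are finite. We set $\OT=\inf_{\pi\in\Pi}\int c\,d\pi$.

The divergence is $D_f(\pi,P)=\int f(d\pi/dP)\,dP$ if $\pi\ll P$, and $+\infty$ otherwise. Here $f:[0,\infty)\to\R$ is convex and bounded below, $f(0)\le0=f(1)$, and
\[
f(t)=t\varphi(t),\quad t>0,
\]
where $\varphi$ is nondecreasing and concave with $\varphi(t)\to\infty$ as $t\to\infty$. This covers all divergences in \cite[Theorem~3.8]{EN24}. The main examples are $f(t)=t\log t$ and $f(t)=(t^\rho-1)/\rho$ with $1<\rho\le2$.

\subsection{Quantization}

Following \cite{EN24}, a probability $\pi^*$ on $X$ satisfies $\quant_2(C,\alpha)$ if for every $n\ge1$ there is a probability $\pi^n$ on at most $n$ points of $X$ with $W_2(\pi^n,\pi^*)\le Cn^{-\alpha}$, where $W_2$ is the 2-Wasserstein distance.

In that case, let $Z\sim\pi^*$ and let $A$ be the atom of $\pi^n$ nearest to $Z$, with ties broken in a fixed order. No coupling with $\pi^n$ can move $Z$ by less than $|Z-A|$. Thus
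\begin{equation}\label{eq:quant}
A\text{ takes at most $n$ values in $X$},\qquad\E|Z-A|^2\le C^2n^{-2\alpha}.
\end{equation}

\subsection{Resampling}

\begin{definition}
Let $Z=(Z_1,\dots,Z_N)$ have law in $\Pi$, and let $A_2,\dots,A_N$ be random variables on the same space with countably many values, called \emph{labels}. Write $p_i(a)=\mathbb P(A_i=a)$ and, if $p_i(a)>0$, let $\mu_i^a$ be the law of $Z_i$ given $A_i=a$. The \emph{resampling} $Y$ of $Z$ is defined by setting $Y_1=Z_1$ and, conditionally on $Z$ and the labels, drawing
\[
(Y_2,\dots,Y_N)\sim\mu_2^{A_2}\otimes\dots\otimes\mu_N^{A_N}.
\]
\end{definition}

\begin{lemma}[Resampling bounds]\label{le:resample}
The pairs $(Y_i,A_i)$ and $(Z_i,A_i)$ have the same law for each $i\ge2$. Moreover,
\[
\OT_{f,\eps}\le\E c(Y)+\eps\,\E\varphi(M),\qquad M:=\prod_{i=2}^N\frac1{p_i(A_i)}.
\]
\end{lemma}

\begin{proof}
Given $A_i=a$, both $Y_i$ and $Z_i$ have law $\mu_i^a$. This is the first claim, and it shows that the law $\pi$ of $Y$ belongs to $\Pi$.

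Since $p_i(a)\mu_i^a\le\mu_i$, the random measure $\mu_2^{A_2}\otimes\dots\otimes\mu_N^{A_N}$ has a density $G\le M$ with respect to $Q=\mu_2\otimes\dots\otimes\mu_N$. Averaging over the labels given $Z_1$, we get $\frac{d\pi}{dP}(x_1,y)=\E[G(y)\mid Z_1=x_1]$. Now apply Jensen's inequality, and then $f(t)\le t\varphi(M)$ for $0\le t\le M$:
\[
D_f(\pi,P)\le\E\int f(G)\,dQ\le\E\Big[\varphi(M)\int G\,dQ\Big]=\E\varphi(M).\qedhere
\]
\end{proof}

\section{Main Results}\label{se:main}

\subsection{Rate for Twice Differentiable Costs}

For $\beta>0$, the function $\tilde f(t)=t\varphi(t^\beta)$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Hence $\tilde f(S_\eps)=1/\eps$ defines a unique $S_\eps\ge1$ for each $\eps>0$. As $\eps\to0$, we have $S_\eps\to\infty$ and $\eps S_\eps=1/\varphi(S_\eps^\beta)\to0$.

The following is \cite[Theorem~3.8]{EN24}, with $4BC^2$ in place of the constant $8BC^2$ delivered by the original proof. (That constant is misprinted there as $8BC$; see Section~\ref{se:sharp}.)

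\begin{theorem}\label{th:main}
Suppose that $\OT$ has an optimizer $\pi^*$ satisfying $\quant_2(C,\alpha)$, where $C>0$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] If $f(t)=t\log t$, then
\[
\OT_{f,\eps}-\OT\le\frac{N-1}{2\alpha}\,\eps\log\Big(\frac1\eps\Big)+4BC^2\eps,\qquad\eps\in(0,1].
\]
\item[(ii)] If $N=2$ and $S_\eps$ is defined with $\beta=1/(2\alpha)$, then
\[
\OT_{f,\eps}-\OT\le\frac{4BC^2+1}{S_\eps},\qquad\eps>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $n\ge1$, take $Z\sim\pi^*$ and $A$ as in \eqref{eq:quant}, and let $Y$ be the resampling with $A_2=\dots=A_N=A$. The expression
\[
T(x):=c(A)+\nabla c(A)\cdot(x-A)+\tfrac B2|x-A|^2
\]
is a sum of terms that each depend only on one pair $(x_i,A)$. As $(Y_i,A)$ and $(Z_i,A)$ have the same law for every $i$, we have $\E T(Y)=\E T(Z)$. By \eqref{eq:taylor}, $c(x)\le T(x)\le c(x)+B|x-A|^2$ on $X$. Therefore
\begin{equation}\label{eq:cost}
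\E c(Y)\le\E T(Y)=\E T(Z)\le\E c(Z)+B\,\E|Z-A|^2\le\OT+BC^2n^{-2\alpha}.
\end{equation}

In both (i) and (ii), the function $t\mapsto\varphi(t^{N-1})$ is concave and nondecreasing. The mass function $p$ of $A$ satisfies $\E[1/p(A)]\le n$, so Jensen's inequality gives $\E\varphi(M)\le\varphi(n^{N-1})$. By Lemma~\ref{le:resample},
\[
\OT_{f,\eps}-\OT\le BC^2n^{-2\alpha}+\eps\varphi(n^{N-1}).
\]
Given $S\ge1$, take $n=\lfloor S^{1/(2\alpha)}\rfloor\ge\frac12S^{1/(2\alpha)}$. As $\alpha\le1$, this yields
\[
\OT_{f,\eps}-\OT\le\frac{4BC^2}{S}+\eps\varphi\big(S^{\frac{N-1}{2\alpha}}\big).
\]
The choice $S=1/\eps$ gives (i). The choice $S=S_\eps$ gives (ii), because $\eps\varphi(S_\eps^\beta)=1/S_\eps$.
\end{proof}

\begin{remark}[On the proof]
The competitor in \cite{EN24} is close to the law of $Y$; the saving is in its analysis. The original proof takes an optimal $n$-point quantizer and invokes its martingale property \cite[Lemma~3.9]{EN24}. It splits that martingale into coordinates, assembles a second martingale from them, and compares both to the discrete plan. All of this is replaced by the equality in \eqref{eq:cost}, which holds for any $A$. The first-order term need not have mean zero; it only has the same mean on both sides. Likewise, Lemma~\ref{le:resample} replaces the reduction to a discrete coupling by data processing and, for $N>2$, the induction through the chain rule for entropy.
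\end{remark}

\subsection{Rate in Terms of the Dimension}

The proof of Theorem~\ref{th:main} is complete. We next show that its main application follows from the same resampling, without any estimate of $\alpha$.

\begin{theorem}\label{th:dim}
Let $d=d_2+\dots+d_N$. In each of the following cases there is a constant $K$ such that the bound holds for all $\eps\in(0,1]$.
\begin{itemize}
\item[(i)] If $f(t)=t\log t$, then
\[
\OT_{f,\eps}-\OT\le\frac d2\,\eps\log\Big(\frac1\eps\Big)+K\eps.
\]
\item[(ii)] If $N=2$, $f(t)=(t^\rho-1)/\rho$ with $1<\rho\le2$, and the marginals have finite $(2+\delta)$-moments for some $\delta>0$, then
\[
\OT_{f,\eps}-\OT\le K\eps^{\frac1{(\rho-1)d/2+1}}.
\]
\end{itemize}
\end{theorem}

Let $Z$ have an arbitrary law in $\Pi$, and put
\[
g(x)=\tfrac{B+1}2|x|^2-c(x),\qquad U=(U_1,\dots,U_N)=\nabla g(Z).
\]
The next lemma says that it suffices to discretize $U_i\in\R^{d_i}$ for $i\ge2$. For the quadratic cost, $U_2$ is a positive combination of $Z_1$ and $Z_2$, like the Minty coordinate quantized in \cite[Lemma~3.13]{EN24}. We do not, however, need to recover $Z$ from it.

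\begin{lemma}[Gradient labels]\label{le:gradient}
For any square-integrable labels $A_i$ with values in $\R^{d_i}$, the resampling satisfies
\[
\E c(Y)-\E c(Z)\le\frac12\sum_{i=2}^N\E|U_i-A_i|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $g(Z)-g(Y)\le U\cdot(Z-Y)-\frac12|Z-Y|^2$. We have $Y_1=Z_1$, and Lemma~\ref{le:resample} gives $\E|Y|^2=\E|Z|^2$ and $\E[A_i\cdot(Z_i-Y_i)]=0$. Hence
\begin{align*}
\E[c(Y)-c(Z)]&=\E[g(Z)-g(Y)]\\
&\le\sum_{i=2}^N\E\big[(U_i-A_i)\cdot(Z_i-Y_i)-\tfrac12|Z_i-Y_i|^2\big].
\end{align*}
It remains to use $u\cdot v-\frac12|v|^2\le\frac12|u|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
As $\nabla g$ has linear growth, the moments of $U$ are bounded in terms of $c$ and the corresponding moments of the marginals. The constants below are therefore uniform in the law of $Z$, and it suffices to bound $\OT_{f,\eps}-\E c(Z)$.

\smallskip\noindent
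(i) Let $h=\sqrt\eps$, and obtain $A_i$ by rounding each coordinate of $U_i$ toward zero to a multiple of $h$. Then $|U_i-A_i|^2\le d_i\eps$ and $|A_i|_1\le|U_i|_1$, where $|\cdot|_1$ is the $\ell^1$-norm. By Jensen's inequality,
\[
\E\log\frac{e^{-|A_i|_1}}{p_i(A_i)}\le\log\sum_{a\in h\mathbb Z^{d_i}}e^{-|a|_1}=d_i\log\Big(1+\frac2{e^h-1}\Big)\le d_i\log\frac3h.
\]
Thus $\E\log M\le\E|U|_1+d\log(3/h)$. Lemmas~\ref{le:resample} and~\ref{le:gradient} now give
\[
\OT_{f,\eps}-\E c(Z)\le\frac d2\,\eps\log\Big(\frac1\eps\Big)+\Big(\frac d2+d\log3+\E|U|_1\Big)\eps.
\]

\smallskip\noindent
(ii) We use a nonuniform grid. This is the classical companding device \cite{Bennett}, and the resulting error bound is known as Pierce's lemma; cf.\ \cite[Section~6]{GL}. Let $F:\R\to(-1,1)$ be the odd bijection with $F'(t)=\frac\delta2(1+|t|)^{-1-\delta/2}$. For an integer $m\ge1$, let $q(t)$ be $t$ rounded toward zero to the grid $\{F^{-1}(k/m):k\in\mathbb Z,\ |k|<m\}$. Then $|F(t)-F(q(t))|\le1/m$, and $F'\ge F'(t)$ between $q(t)$ and $t$. It follows that
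\[
|t-q(t)|^2\le\frac4{\delta^2m^2}(1+|t|)^{2+\delta}.
\]
Obtain $A_2$ by applying $q$ to each coordinate of $U_2$. Then $\E|U_2-A_2|^2\le K'm^{-2}$ for a constant $K'$. As $A_2$ takes at most $(2m)^d$ values, we also have $\E\varphi(M)\le\varphi(\E M)\le(2m)^{d(\rho-1)}$. The two lemmas yield
\[
\OT_{f,\eps}-\E c(Z)\le K'm^{-2}+\eps(2m)^{d(\rho-1)},
\]
and we conclude by choosing $m=\lceil\eps^{-1/(d(\rho-1)+2)}\rceil$.
\end{proof}

\begin{remark}[Quadratic cost]
For $c(x_1,x_2)=|x_1-x_2|^2$, Theorem~\ref{th:dim} gives \cite[Corollary~3.14]{EN24} for the entropy and for $1<\rho\le2$. That corollary is stated for all $\rho>1$, but it is known to fail for $\rho>2$; see \cite[Remark~2.3]{CGN} and the comment following it.
\end{remark}

\section{Sharpness}\label{se:sharp}

The leading orders above cannot be improved in general. Matching lower bounds for two marginals with bounded densities on compact convex subsets of $\R^d$, and costs with invertible mixed Hessian, are given in \cite[Proposition~4.4]{CPT} and \cite[Proposition~4.4]{EN24}.

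It remains to explain two differences between Theorem~\ref{th:main} and the printed form of \cite[Theorem~3.8]{EN24}. First, the constant there is $8BC$, because the square on $C$ is dropped when the bound on $W_2$ is inserted into $W_2^2$. Second, the assumption of a bounded second derivative is displayed there only as an upper bound on $c''$, although the proof uses both sides. The next example shows that both corrections are necessary.

\begin{example}
Let $N=2$, $X_1=X_2=\R$, $f(t)=t\log t$ and $\eps=1$. For $r>0$, let $\mu_1=\mu_2$ be uniform on $\{-r,r\}$ and let $c(x)=-(x_1+x_2)^2/(2r^2)$. A coupling with mass $t$ off the diagonal has cost $\OT+2t$, so for every $r$,
\begin{align*}
\OT_{f,1}-\OT&=\min_{0\le t\le1}\big[2t+\log2+t\log t+(1-t)\log(1-t)\big]\\
&=\log\frac2{1+e^{-2}}>\frac12.
\end{align*}
The optimal transport is uniform on $\pm(r,r)$ and satisfies $\quant_2(C,1)$ with $C=\sqrt2\,r$, while $B=2/r^2$. Moreover, $S_1>2$ because $\tilde f(2)=\log2<1$.

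Since $BC\to0$ as $r\to\infty$, both parts of the theorem would fail with any fixed multiple of $BC$ as the constant. Since $c$ is concave, a one-sided Hessian bound would allow $B=0$, and both parts would fail again.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{Bennett}
W.~R. Bennett. Spectra of quantized signals. \emph{Bell System Tech. J.}, 27:446--472, 1948.

\bibitem{CGN}
C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem{CDPS}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, 49(2):1385--1418, 2017.

\bibitem{CPT}
G.~Carlier, P.~Pegon, and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62:116, 2023.

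\bibitem{EN22}
S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 54(6):5922--5948, 2022.

\bibitem{EN24}
S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.}, 49(2):1223--1240, 2024. Statements and numbering refer to arXiv:2208.14391, version of June 2023.

\bibitem{Forrow}
A.~Forrow, J.-C. H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed. Statistical optimal transport via factored couplings. In \emph{AISTATS}, 2019. arXiv:1806.07348.

\bibitem{GL}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem{Minty}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{NPPT}
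L.~Nenna, B.~Pass, P.~Pegon, and L.~Tocquec. First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.

\bibitem{NP}
L.~Nenna and P.~Pegon. Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023, 2023.

\bibitem{PPT}
G.~Peyr\'e, C.~Poon, and O.~Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.

\end{thebibliography}

\end{document}
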